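\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title{Voronoi-Restricted Optimal Transport Can Diverge\\ for $C^1$ Conformal Costs in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed transport algorithm of Krishnan and Mart\'inez, agents solve the Kantorovich dual problem with its constraints imposed only between Voronoi neighbors. The cost is a distance with a $C^1$ conformal factor. We show that in every dimension $d\geq3$ this restriction can lose all control of the transport cost. For a Baire-generic factor and any two distinct absolutely continuous probability measures, there are specially placed configurations of $N$ agents that fill the domain and converge to the first measure, while their restricted cost of transport to the second tends to infinity. The same holds under any prescribed non-Lipschitz modulus of continuity for the gradient of the factor. The dimension and the regularity are both sharp. For agents in a fixed compact subset of the interior, the restricted cost is at most a constant multiple of the true cost if $d=2$ or if the factor is $C^{1,1}$.
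\end{abstract}

\section{Introduction}
We consider the problem of estimating a cost of optimal transport when each agent of a collective communicates only with its spatial neighbors. For a metric cost $c$, Kantorovich duality asks for a potential with $|\phi(p)-\phi(q)|\leq c(p,q)$ for all pairs of points. Krishnan and Mart\'inez~\cite{KM} obtain a distributed algorithm by keeping this constraint only for agents whose Voronoi cells are adjacent. They work in any dimension, and model terrain by a distance with a positive $C^1$ conformal factor. The restricted problem is meant to approximate the original one as the agents become dense, but that limit is not analyzed in~\cite{KM}.

Dropping constraints replaces $c$ by the path distance in the graph of neighbors. The loss is therefore governed by the \emph{stretch} of this graph, the largest ratio of path distance to $c$. A $C^1$ conformal metric is almost Euclidean at small scales, so one might expect the loss to be at most a constant factor. We determine in which dimensions, and under which moduli of continuity for the gradient of the factor, this is true.

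\textbf{Related work.}
In the Euclidean plane the graph of Voronoi neighbors, or Delaunay graph, has bounded stretch~\cite{DFS}. The bound is below $1.998$~\cite{Xia}; see~\cite{MCD} for recent progress. Boundedness extends to planar convex distance functions~\cite{BCCS}. The closest negative result that we know is due to Luo, Wu and Zhu~\cite{LWZ}, who show that the stretch is unbounded in the whole hyperbolic plane. By Theorem~\ref{thm:bounded} below, this cannot happen within a fixed compact part of that plane. Delaunay complexes of well-spaced samples of smooth Riemannian manifolds are studied in~\cite{BDG}.

It is known that transport costs on graphs can converge to the wrong limit. This happens for quadratic transport on meshes without an isotropy condition~\cite{GKM}, and for linear costs on periodic graphs~\cite{PQ}. Long paths in planar Poisson--Delaunay graphs also have stretch strictly above one~\cite{CD}. In all these cases the limit is finite. We know of no earlier example of divergence, or of unbounded stretch, for one fixed $C^1$ metric on a compact domain.

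Our construction borrows from Nash~\cite{Nash} the idea of gaining length by repeated spiralling. That metrics below $C^{1,1}$ can focus geodesics over arbitrarily short distances goes back to Hartman and Wintner; see~\cite{SS}. Our bound for $C^{1,1}$ factors is related to the averaging of Euclidean Voronoi paths in~\cite{EN}, and ends with Campanato's telescoping argument~\cite{Cam}.

\textbf{Contributions.}
The main result is Theorem~\ref{thm:main}. Let $d\geq3$. For a generic $C^1$ factor and any distinct absolutely continuous measures $\mu_0,\mu^*$, we construct configurations that become dense and converge to $\mu_0$, and whose restricted cost of transport to $\mu^*$ tends to infinity. The metric and the target stay fixed as $N$ grows. The factor can be arbitrarily close to $1$ and belong to $C^{1,\alpha}$ for every $\alpha<1$; indeed, any non-Lipschitz modulus for its gradient is allowed. Theorem~\ref{thm:bounded} shows that the result cannot be extended to $C^{1,1}$ factors or to the plane: there the stretch is bounded for agents that keep away from the boundary.

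\textbf{Paper outline.}
Section~\ref{sec:prelim} fixes notation and states the restricted problem. Section~\ref{sec:div} describes the construction and the divergence theorem. Section~\ref{sec:sharp} gives the matching bounds, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Mathematical preliminaries}\label{sec:prelim}
\subsection{Notation}
Throughout, $\Omega\subset\R^d$ is a convex body, that is, a compact convex set with nonempty interior. We write $\mathcal P(\Omega)$ for its Borel probability measures and $B_r(x)$ for a closed Euclidean ball. A subset is \emph{$\epsilon$-dense} in a set if it comes within Euclidean distance $\epsilon$ of each of its points. The letter $K$ denotes constants that may change from line to line.

A \emph{modulus} is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. It is \emph{non-Lipschitz} if $\omega(r)/r\to\infty$ as $r\to0$. Let $\mathcal C_\omega$ be the closure of the smooth functions on $\Omega$ in the norm
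\[
\|w\|_\omega=\|w\|_{C^1}+\sup_{x\neq y}\frac{|\nabla w(x)-\nabla w(y)|}{\omega(|x-y|)},
\]
and let $\mathcal C_\omega^+$ be the open subset of positive functions. The choice $\omega\equiv1$ gives $C^1(\Omega)$. The choice $\omega(r)=r\log(e+1/r)$ gives a space contained in every $C^{1,\alpha}$ with $\alpha<1$. We use the same norm on the flat torus $M=\R^d/\Z^d$. By concavity of $\omega$, smooth cutoffs and changes of coordinates act boundedly in this norm. For a non-Lipschitz modulus,
\begin{equation}\label{eq:interp}
\|w_m\|_{C^1}\to0\ \text{ and }\ \sup_m\|w_m\|_{C^2}<\infty
\quad\Longrightarrow\quad \|w_m\|_\omega\to0,
\end{equation}
because $|\nabla w_m(x)-\nabla w_m(y)|\leq\min\{K|x-y|,\,2\|w_m\|_{C^1}\}$.

\subsection{Kantorovich duality and its restriction to Voronoi neighbors}
We use the class of costs considered in~\cite{KM}.

\begin{assumption}[Conformal distance]\label{ass}
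The factor $\xi\in C^1(\Omega)$ is positive, and $c(x,y)$ is the infimum of $\int\xi(\gamma)|\dot\gamma|\,dt$ over curves $\gamma$ in $\Omega$ from $x$ to $y$.
\end{assumption}

The transport cost $C(\mu,\nu)$ is the minimum of $\int c\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. It equals the maximum of $\int\phi\,d(\mu-\nu)$ over functions that are $1$-Lipschitz for $c$, and it never exceeds the $c$-diameter of $\Omega$.

A \emph{configuration} is a nonempty finite set $X\subset\Omega$ of agents, with empirical measure $\widehat\mu_X$. The Voronoi cell of $p\in X$ is $V_p=\{x\in\Omega: c(x,p)=c(x,X)\}$. Two agents are \emph{neighbors} if their cells intersect. The resulting graph $G$ is connected, since the cells form a finite closed cover of $\Omega$. We give the edge $pq$ length $c(p,q)$ and denote the path distance by $c_G$.

Let $T_X:\Omega\to X$ be any Borel map with $x\in V_{T_X(x)}$. The restricted problem of~\cite[Section~4.1]{KM}, with potentials constant on cells, has the value
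\begin{equation}\label{eq:restricted}
\begin{aligned}
C_G(X,\mu^*)=\max_{\phi:X\to\R}\ &\int\phi\,d\widehat\mu_X-\int\phi\circ T_X\,d\mu^*\\
\text{s.t. }\ &|\phi(p)-\phi(q)|\leq c(p,q)\ \text{ for all neighbors }p,q.
\end{aligned}
\end{equation}
Our results hold for every choice of $T_X$. A stricter notion of adjacency can only increase the value, so the divergence theorem applies to it as well.

\section{Divergence of the restricted cost}\label{sec:div}
In this section $d\geq3$ and $\omega$ is a non-Lipschitz modulus. We seek a function on the agents that varies by a definite amount across the domain, but has very small slope on every edge. We first build it on a submanifold, and sample the agents from that submanifold afterwards.

\subsection{Twisted strands}
Let $g$ be a smooth metric on $M$. Let $S\subset M$ be a compact smooth submanifold without boundary, of codimension two and with trivial normal bundle. We call its components \emph{strands}; for $d=3$ they are closed curves. A \emph{ray} is a geodesic from $S$ to a point $x\notin S$ that has length $\dist_g(x,S)$. Its starting point is its \emph{foot}. Given $\phi\in C^\infty(S)$ and $\sigma>0$, we call $(g,S,\phi)$ \emph{$\sigma$-admissible} if the following hold.
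\begin{enumerate}
\item[(A1)] No ray ends at a focal point. That is, the normal exponential map of $S$ is nonsingular at the vector corresponding to each ray.
\item[(A2)] Two distinct rays with the same endpoint have feet $p,q$ on different strands, and $|\phi(p)-\phi(q)|<\sigma\dist_g(p,q)$.
\end{enumerate}
Condition (A2) controls the edges between strands. The edges along a strand are controlled by the intrinsic gradient $\nabla\phi$, on which admissibility places no bound. The construction starts from a simple example.

\begin{lemma}[Parallel strands]\label{lem:parallel}
Suppose that $\partial_1$ is $g$-orthogonal to the other coordinate fields of $M$, and that $f\in C^\infty(M)$ depends only on $x_1$. Let $S_\ell=\{x:\ell x_2,\ell x_3\in\Z\}$. For every $\sigma>0$, the triple $(g,S_\ell,f|_{S_\ell})$ is $\sigma$-admissible for all large integers $\ell$.
\end{lemma}

The next lemma is the central step. It reduces the slope along the strands by a fixed factor and keeps the same $\sigma$.

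\begin{lemma}[Twisting step]\label{lem:twist}
Let $(g,S,\phi)$ be $\sigma$-admissible with $|\nabla\phi|<L$ on $S$. Let $0<a\leq1/10$ satisfy $60aL\leq\sigma$. For every $\epsilon>0$ there is a $\sigma$-admissible triple $(e^{2w}g,S',\phi')$ with
\[
\|w\|_\omega<\epsilon,\qquad |\nabla\phi'|<\frac{L}{\sqrt{1+a^2}}\ \text{ on }S',
\]
where the gradient is taken in the new metric. Moreover, $\phi'=\phi\circ\varpi$ for a surjection $\varpi:S'\to S$ that moves each point by less than $\epsilon$.
\end{lemma}

For $d=3$ the construction resembles a rope. Each strand is replaced by $m$ helices on a thin tube around it, so that the values of $\phi$ are spread over longer curves. A point near the tube that is equidistant from two helices pairs points with almost equal values. Distant points are the obstacle. In flat space they would pair points along segments almost parallel to the axis, and these shortcuts would cancel the gain.

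We remove the shortcuts by placing a converging lens in front of each helix. Beyond the lens, the rays from the helix follow the old rays, so distant points create almost the same pairs as nearby ones. The lenses have amplitude of order $m^{-2}$ and width of order $m^{-1}$. They do not become small in $C^2$, but by~\eqref{eq:interp} they tend to zero in $\|\cdot\|_\omega$.

\subsection{From strands to agents}
Fix a convex body $D\subseteq\Omega$ in which the agents are to lie. The choice $D=\Omega$ is allowed.

We use test functions whose level sets are tori. Fix a smooth embedded $(d-1)$-torus $\Sigma\subset\R^d$, obtained for instance from a circle by repeatedly forming hypersurfaces of revolution. Let $s$ be the signed distance to $\Sigma$, negative inside. After a dilation, normal lines identify a neighborhood of $\{|s|\leq3\}$ with the product of an interval and $\Sigma$. Let $f_0$ be a smooth function of $s$ with values in $[0,1]$, equal to $1$ for $s\leq-1$ and to $0$ for $s\geq1$. Let $\mathcal F$ be the countable family of functions $f_0((x-x_0)/r)$, with $x_0$ and $r>0$ rational, for which the corresponding copy of $\{s\leq3\}$ lies in the interior of $D$.

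Let $f\in\mathcal F$ and $n\geq1$. Consider a compact set $\Gamma\subset D$ that is $1/n$-dense in $D$ and has no isolated points, and a continuous $\phi:\Gamma\to\R$ with $|\phi-f|\leq1/n$. Call a pair of distinct points $p,q\in\Gamma$ \emph{steep} if $|\phi(p)-\phi(q)|\geq|p-q|/n$. We say that $(\Gamma,\phi)$ is an \emph{$(f,n)$-certificate} for $\xi$ if
\begin{enumerate}
\item[(C1)] the distances $|p-q|$ of steep pairs are bounded away from zero, and
\item[(C2)] no steep pair satisfies $c(x,p)=c(x,q)=c(x,\Gamma)$ for any $x\in\Omega$.
\end{enumerate}

\begin{lemma}[Stability and density of certificates]\label{lem:cert}
Fix $f\in\mathcal F$ and $n\geq1$.
(a) An $(f,n)$-certificate $(\Gamma,\phi)$ for $\xi$ is also one for every factor sufficiently close to $\xi$ in the uniform norm. If a configuration $X\subset\Gamma$ is sufficiently dense in $\Gamma$, then no pair of neighbors in $X$ is steep.
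(b) The factors that have an $(f,n)$-certificate are dense in $\mathcal C_\omega^+$.
\end{lemma}

A certificate makes a large multiple of $\phi$ feasible in~\eqref{eq:restricted}. Baire's theorem provides factors that have all certificates at once, and this gives the main result.

\begin{theorem}[Generic divergence]\label{thm:main}
Let $d\geq3$, let $D\subseteq\Omega$ be convex bodies in $\R^d$, and let $\omega$ be a non-Lipschitz modulus. Every $\xi$ in a dense $G_\delta$ subset of $\mathcal C_\omega^+$ has the following property. For any two distinct absolutely continuous $\mu_0,\mu^*\in\mathcal P(\Omega)$ with $\mu_0(D)=1$, there are configurations $X_N\subset D$ of $N$ agents such that, as $N\to\infty$:
\begin{enumerate}
\item $X_N\to D$ in the Hausdorff distance and $\widehat\mu_{X_N}\to\mu_0$ weakly;
\item $C(\widehat\mu_{X_N},\mu^*)\to C(\mu_0,\mu^*)<\infty$;
\item $C_G(X_N,\mu^*)\to\infty$.
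\end{enumerate}
\end{theorem}

With $\omega\equiv1$, the theorem concerns a generic factor satisfying Assumption~\ref{ass}. It also says something about the potentials. The value of~\eqref{eq:restricted} is at most the oscillation of a maximizer, so the maximizers have unbounded oscillation. A true Kantorovich potential oscillates by at most the $c$-diameter of $\Omega$. Since this concerns exact solutions of~\eqref{eq:restricted}, running the primal-dual iteration of~\cite{KM} to convergence would not remove the error.

\begin{remark}[Scope of the example]
The configurations $X_N$ are specially placed. We make no claim of divergence for independent samples, which are the initial condition in~\cite{KM}, or along trajectories of the algorithm. The theorem shows that a consistency proof under Assumption~\ref{ass} needs more information about the agents than density and weak convergence, even to reach the right order of magnitude.
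\end{remark}

\section{Sharpness in dimension and regularity}\label{sec:sharp}
Neither $d\geq3$ nor the condition on $\omega$ can be dropped from Theorem~\ref{thm:main}.

\begin{theorem}[Bounded stretch]\label{thm:bounded}
Let Assumption~\ref{ass} hold, and let $D$ be a compact subset of the interior of $\Omega$. Suppose that (a) $d\geq2$ and $\xi\in C^{1,1}(\Omega)$, or that (b) $d=2$. Then there is $K=K(\xi,D,\Omega)$ such that every configuration $X\subset D$ satisfies
\[
c_G(p,q)\leq K\,c(p,q)\quad(p,q\in X),\qquad
C_G(X,\mu^*)\leq2K\,C(\widehat\mu_X,\mu^*)\quad(\mu^*\in\mathcal P(\Omega)).
\]
\end{theorem}

The two cases hold for different reasons. In (a), a curvature bound controls the total variation of the map to the nearest agent. In (b), planarity forces the agents seen from a short segment to be joined in their natural order, and the twisting of Lemma~\ref{lem:twist} has no room to occur.

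For any modulus, $\omega(r)/r$ is nonincreasing, so it either tends to infinity as $r\to0$ or is bounded. In the second case $\mathcal C_\omega\subset C^{1,1}$. The two theorems therefore give a complete alternative for $d\geq2$ and a convex body $D$ in the interior of $\Omega$: \emph{every $\xi\in\mathcal C_\omega^+$ has bounded stretch over the configurations in $D$ if and only if $d=2$ or $\omega(r)=O(r)$.}

\section{Conclusion}\label{sec:concl}
We studied the effect of restricting Kantorovich duality to Voronoi neighbors for conformal costs. For agents away from the boundary, the restriction overestimates the cost by at most a constant factor in the plane, and in every dimension when the factor is $C^{1,1}$. In dimension three and higher, no weaker modulus of continuity for the gradient suffices, and a generic factor admits dense configurations with diverging restricted cost. We have not estimated the rate of divergence in $N$, and we leave open whether Theorem~\ref{thm:bounded} holds up to the boundary.

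\begin{thebibliography}{99}
\bibitem{BDG} J.-D. Boissonnat, R. Dyer, and A. Ghosh. Delaunay triangulation of manifolds. arXiv:1311.0117.
\bibitem{BCCS} P. Bose, P. Carmi, S. Collette, and M. Smid. On the stretch factor of convex Delaunay graphs. arXiv:0804.1041.
\bibitem{Cam} S. Campanato. Propriet\`a di h\"olderianit\`a di alcune classi di funzioni. \emph{Ann. Scuola Norm. Sup. Pisa}, 17:175--188, 1963.
\bibitem{CD} N. Chenavier and O. Devillers. Stretch factor of long paths in a planar Poisson--Delaunay triangulation. arXiv:1607.05770.
\bibitem{DFS} D. Dobkin, S. Friedman, and K. Supowit. Delaunay graphs are almost as good as complete graphs. \emph{Discrete Comput. Geom.}, 5:399--407, 1990.
\bibitem{EN} H. Edelsbrunner and A. Nikitenko. Average and expected distortion of Voronoi paths and scapes. arXiv preprint, 2020.
\bibitem{GKM} P. Gladbach, E. Kopfer, and J. Maas. Scaling limits of discrete optimal transport. arXiv:1809.01092.
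\bibitem{KM} V. Krishnan and S. Mart\'inez. Distributed online optimization for multi-agent optimal transport. arXiv:1804.01572.
\bibitem{LWZ} Y. Luo, T. Wu, and X. Zhu. Hexagonal geometric triangulations. arXiv:2204.10791.
\bibitem{MCD} G. Mo, K. Cheng, and H. Ding. The stretch factor of planar Delaunay triangulations is nearly determined. arXiv:2609.07979.
\bibitem{Nash} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.
\bibitem{PQ} L. Portinale and F. Quattrocchi. Discrete-to-continuum limits of optimal transport with linear growth on periodic graphs. arXiv:2311.17284.
\bibitem{SS} C. S\"amann and R. Steinbauer. On geodesics in low regularity. arXiv:1710.10887.
\bibitem{Xia} G. Xia. The stretch factor of the Delaunay triangulation is less than 1.998. arXiv:1103.4361.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas}
We use a standard fact about rays shorter than the injectivity radius of $M$. Such a ray is determined by its foot $p$ and its endpoint $x$, and it satisfies (A1) if $\dist_g(x,\cdot)^2|_S$ has positive definite Hessian at $p$.

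\subsection{Proof of Lemma~\ref{lem:parallel}}
Every $x\in M$ is within $O(1/\ell)$ of $S_\ell$. Magnify by the factor $\ell$ around $x$. On balls of fixed radius, the metric and the squared distance then differ by $o(1)$ in $C^2$ from those of the constant metric $g(x)$, uniformly in $x$. The nearby strands become parallel affine subspaces whose mutual distances are bounded below. For large $\ell$, distinct subspaces in such a ball belong to distinct strands.

In the constant metric, the squared distance from $x$ is uniformly convex on each subspace. Its minimizer has the same first coordinate as $x$, because the gradient of $x_1$ is parallel to $\partial_1$ and hence tangent to the subspace. Uniform convexity persists for large $\ell$. Thus (A1) holds, and each strand sends at most one ray to $x$. In the original scale, two feet $p\neq q$ satisfy $|p_1-q_1|=o(1/\ell)$ and $\dist_g(p,q)\geq1/(K\ell)$. This gives (A2).

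\subsection{Proof of Lemma~\ref{lem:twist}}
Let $u=\dist_g(\cdot,S)$. Choose a smooth orthonormal normal frame $e_1,e_2$ on $S$, and put
\[
E(y,\theta,t)=\exp_y\big(t\cos\theta\,e_1+t\sin\theta\,e_2\big),\qquad y\in S,\ \theta\in\R/2\pi\Z,\ t>0.
\]
By the Gauss lemma, $E^*g=dt^2+h_t$, where $h_t$ is a quadratic form in the variables $(y,\theta)$. By (A1), $h_t$ is positive definite wherever $u(E(y,\theta,t))=t$. Take $R>0$ so small that $E$ gives coordinates on $\{0<u<7R\}$, with $t=u$ there. Regard $\phi=\phi(y)$ as a function of $(y,\theta)$, and define
\[
\psi=\theta-\frac{a\phi(y)}{LR}\in\R/2\pi\Z,\qquad
A=h_t^{-1}(d\psi,d\psi)>0,\qquad B=h_t^{-1}(d\phi,d\psi).
\]
For an integer $m\geq10$, set
\[
S'_m=\{E(y,\theta,R): m\psi\in2\pi\Z\},\qquad \varpi(E(y,\theta,R))=y,\qquad\phi'=\phi\circ\varpi .
\]
Over each old strand lie $m$ new ones, one for each value of $\psi$. The gradients of $t$ and $\psi$ trivialize their normal bundle. We choose $R$ first, then a parameter $\delta$ of the lenses, and finally $m$.

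\medskip\noindent\emph{(i) Choice of $R$.}
For small $R$, the map $\varpi$ moves points by less than $\epsilon$, and the following hold in the metric $g$ for all $m\geq10$.
\begin{enumerate}
\item[(R1)] $|\nabla\phi'|<L/\sqrt{1+a^2}$ on $S'_m$.
\item[(R2)] $|B|\leq26aLR\,A$ for $R\leq t\leq5R$, and $A\leq4/R^2$ for $|t-R|\leq R/4$.
\item[(R3)] If $u(x)\leq2R$, the rays from $S'_m$ to $x$ have length at most $3R/2$ and satisfy (A1). Any two of them have feet $p,q$ on different strands, with $|\phi'(p)-\phi'(q)|\leq6aL\dist_g(p,q)$.
\item[(R4)] If $y,\tilde y$ are the feet of two distinct rays from $S$ with the same endpoint, then $|\phi(y)-\phi(\tilde y)|<\sigma(\dist_g(y,\tilde y)-2R)$.
\end{enumerate}
The pairs in (R4) lie on different strands, so they form a compact set. Hence (R4) follows from (A2).

For the other claims, magnify by $1/R$ around a point $y_0\in S$, using normal coordinates $y$ on $S$. As $R\to0$, the data approach a flat model, smoothly on bounded sets and uniformly in $y_0$. In the model the space is $\R^{d-2}\times\mathbb C$, the old strand is $\R^{d-2}\times\{0\}$, and $(\phi-\phi(y_0))/(LR)$ is the linear function $b\cdot y$ with $b=\nabla\phi(y_0)/L$. Note that $\max_{y_0}|b|<1$. The new strands are the sets of points $(y,e^{i\theta})$ with $\theta=\text{const}+a\,b\cdot y$. The slope of $\phi'$ on them tends to $L|b|/\sqrt{1+a^2|b|^2}$, which gives (R1). We also obtain
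\[
R^2A=(R/t)^2+a^2|b|^2+o(1),\qquad RB=-aL|b|^2+o(1),
\]
which gives (R2).

For (R3), let $y_0$ be the point of $S$ nearest to $x$, so that $x=(0,\zeta)$ with $|\zeta|\leq2$. Since $m\geq10$, the magnified distance from $x$ to $S'_m$ is at most $3/2$, and all feet have $|y|\leq5$. On this region, half the squared distance from $x$ is $C^2$-close to
\[
\tfrac12|y|^2+F(\theta),\qquad F(\theta)=\tfrac12|e^{i\theta}-\zeta|^2,\qquad |F''|\leq2 .
\]
Along a model strand its Hessian in $y$ is at least $(1-2a^2)I$. Hence each strand carries at most one foot, and (A1) holds. On every strand the feet solve the same critical point equation,
\[
y+aF'(\theta)\,b+e(y,\theta)=0,
\]
where $e$ does not depend on the strand or on $m$, and tends to zero in $C^1$ with $R$. Two solutions therefore satisfy $|y-\tilde y|\leq3a|\theta-\tilde\theta|$, with angles compared on the circle. Their magnified distance is at least $|\theta-\tilde\theta|/2$. This proves (R3), and we now fix $R$.

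\medskip\noindent\emph{(ii) The lenses.}
Let $\beta(t)$ be smooth and nonincreasing, with $\beta=1$ for $t\leq4R$ and $\beta=0$ for $t\geq5R$. From now on, primes on functions of $t$ denote $t$-derivatives. Along each old ray, define $J$ and $k$ for $t\geq R$ by
\begin{equation}\label{eq:J}
J(R)=0,\qquad J'=A\beta,\qquad \beta'=-kJ,
\end{equation}
with $k=0$ outside $[4R,5R]$. Then $k$ is a smooth nonnegative function on $M$, supported in $\{4R\leq u\leq5R\}$.

The set of $(y,\theta,t)$ with $t=u(E(y,\theta,t))\geq R$ is compact. We can therefore fix $\delta\in(0,1)$ such that, on this set,
\begin{equation}\label{eq:delta}
\delta\,|B|/A\leq aLR .
\end{equation}
Choose a smooth, even, $2\pi$-periodic function $Q$ with
\[
Q(\eta)=\eta^2/2\quad(|\eta|\leq\pi-\delta),\qquad Q''\leq1\quad\text{everywhere}.
\]
It suffices to let $1-Q''$ consist of a symmetric nonnegative bump of mass $2\pi$ within $\delta$ of each odd multiple of $\pi$. For large $m$, put
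\[
U=m^{-2}k\,Q(m\psi),\qquad g_m=(1-2U)g=e^{2w_m}g .
\]
Then $\|w_m\|_{C^1}=O(1/m)$ and $\|w_m\|_{C^2}=O(1)$, so $\|w_m\|_\omega\to0$ by~\eqref{eq:interp}. Since $g_m=g$ on $\{u\leq4R\}$, (R1) remains true for $g_m$. The values of $\psi$ on different strands of one tube differ by at least $2\pi/m$. Thus (R2) gives, for large $m$,
\begin{equation}\label{eq:sep}
\dist_{g_m}(p,q)\geq3R/m\quad\text{for $p,q$ on different strands of }S'_m .
\end{equation}

It remains to show that $(g_m,S'_m,\phi')$ is $\sigma$-admissible for large $m$. Rays ending in $\{u\leq2R\}$ are too short to reach the lenses. They are covered by (R3), since $g_m\to g$ and $6aL<\sigma$.

\medskip\noindent\emph{(iii) Reduction to one old ray.}
Suppose that admissibility fails for infinitely many $m$, at endpoints $x_m$ with $u(x_m)\geq2R$. Each failure involves one or two rays. We pass to subsequences freely, and assume that $x_m\to x$. Since $g_m\to g$ in $C^1$, these rays have bounded acceleration, and we may assume that they converge in $C^1$. Since $S'_m\to\{u=R\}$ in the Hausdorff distance, each limit is a shortest path from $\{u=R\}$ to $x$. It is therefore the part $R\leq t\leq t_*$ of an old ray, where $t_*=u(x)$.

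If there are two different limits, their old feet lie on different strands, and so do the new feet. By (R4), condition (A2) then holds for large $m$. We may thus assume that there is only one limit, $t\mapsto E(z_0,t)$.

The map $E$ is injective and nonsingular on $\{z_0\}\times[R,t_*]$, so it is a chart on a neighborhood of this segment. This is true even when $x$ lies in the cut locus of $S$. In this chart we use the coordinates $(z,t)$, where $z=(y,\psi)$ and $\psi$ is lifted to $\R$. Write $x_m=(z_m,t_m)$. The rays in question are graphs $z(t)$, $R\leq t\leq t_m$, with $z'\to0$ uniformly. They minimize
\begin{equation}\label{eq:length}
\int_R^{t_m}\sqrt{1-2U}\,\sqrt{1+h_t(z',z')}\,dt .
\end{equation}
With $P$ the momentum conjugate to $z$, their equations are
\begin{equation}\label{eq:ham}
z'=\frac{h_t^{-1}P}{W},\qquad
P'=-\frac{\partial_zU+\frac12(\partial_zh_t^{-1})(P,P)}{W},\qquad
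W=\sqrt{1-2U-h_t^{-1}(P,P)} .
\end{equation}
Orthogonality to the strand means that the $y$-components of $P(R)$ vanish.

Let $\bar z_m$ be obtained from $z_m$ by rounding $\psi$ to a nearest multiple of $2\pi/m$. The coordinate segment from $(\bar z_m,R)$ to $x_m$ has length $t_m-R+O(m^{-2})$. Comparison in~\eqref{eq:length} gives $\int|P|^2dt=O(m^{-2})$. By~\eqref{eq:ham} we have $|P'|\leq K/m+K|P|^2$. Together these imply $\sup|P|=O(1/m)$, and hence $\sup|z-\bar z_m|=O(1/m)$.

\medskip\noindent\emph{(iv) No focal points, and one ray from each strand.}
Introduce the bounded variables $Z=(Y,\eta)=m(z-\bar z_m)$ and $\Pi=mP$. Then $Q(m\psi)=Q(\eta)$. In these variables the system~\eqref{eq:ham} converges, in $C^1$ on bounded sets, to
\[
Z'=h_t^{-1}\Pi,\qquad \Pi'=-kQ'(\eta)\,d\psi ,
\]
with all coefficients evaluated at $(z_0,t)$. The geodesics normal to the strand $\eta=2\pi j$ start from $Z(R)=(Y_0,2\pi j)$ and $\Pi(R)=v_0\,d\psi$. In the limit system they have $\Pi=v\,d\psi$ for all $t$, where
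\begin{equation}\label{eq:limit}
\eta'=Av,\qquad v'=-kQ'(\eta),\qquad \eta(R)=2\pi j,\quad v(R)=v_0 .
\end{equation}
The difference $Y(t)-Y_0$ does not depend on $Y_0$.

Let a dot denote $\partial/\partial v_0$. On $[R,4R]$ we have $\dot\eta=J$ and $\dot v=1$. From~\eqref{eq:J} and~\eqref{eq:limit},
\[
(J\dot v-\beta\dot\eta)'=kJ\,(1-Q''(\eta))\,\dot\eta,\qquad
\Big(\frac{\dot\eta}{J}\Big)'=\frac{A\,(J\dot v-\beta\dot\eta)}{J^2}.
\]
As long as $\dot\eta>0$, the first identity gives $J\dot v\geq\beta\dot\eta$, and the second shows that $\dot\eta/J$ is nondecreasing. Consequently
\begin{equation}\label{eq:sturm}
\dot\eta\geq J>0,\qquad\dot v\geq0\qquad(R<t\leq t_*).
\end{equation}
For each $j$, the limit map $(Y_0,v_0)\mapsto Z(t_*)$ is thus injective and nonsingular. By $C^1$ convergence, so is the true map $(Y_0,v_0)\mapsto Z(t_m)$ on any fixed ball, once $m$ is large.

The rays under consideration have bounded $j$, $Y_0$ and $v_0$, and different values of $j$ correspond to different strands. Nonsingularity gives (A1). Injectivity shows that two distinct rays to $x_m$ start on different strands. Only the inequality in (A2) is left.

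\medskip\noindent\emph{(v) The change of $\phi$ along a ray.}
Take one of the rays, and let $Z=(Y,\eta)$ be its rescaled limit. By periodicity and evenness of $Q$, it suffices to treat $j=0$ and $v_0\geq0$ in~\eqref{eq:limit}. The solution with $v_0=0$ vanishes, so~\eqref{eq:sturm} gives $v\geq0$. Thus $\eta$ is nondecreasing.

We claim that $\eta(t_*)\leq\pi$. For paths $\bar z_m+\tilde Z/m$ with $\tilde Z$ bounded in Lipschitz norm, the length~\eqref{eq:length} equals
\[
t_m-R+m^{-2}\Big(\int_R^{t_m}\big[\tfrac12h_t(\tilde Z',\tilde Z')-kQ(\tilde\eta)\big]dt+o(1)\Big),
\]
with coefficients again evaluated at $(z_0,t)$. Hence $Z$ minimizes the integral over $[R,t_*]$ among Lipschitz paths with the same endpoint and with $\tilde\eta(R)\in2\pi\Z$. Indeed, a better path could be made to end at $x_m$ by an affine change of time and a linear correction of size $o(1)$, and it would then be shorter than the ray.

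For a given $\tilde\eta'$, the least value of $h_t(\tilde Z',\tilde Z')$ is $(\tilde\eta')^2/A$. Since $\tilde Y(R)$ is free, $\eta$ minimizes
\[
\int_R^{t_*}\Big[\frac{(\tilde\eta')^2}{2A}-kQ(\tilde\eta)\Big]dt
\quad\text{subject to}\quad\tilde\eta(R)\in2\pi\Z,\quad\tilde\eta(t_*)=\eta(t_*).
\]
Suppose that $\eta(t_1)=\pi$ for some $t_1<t_*$. Then $v(t_1)\neq0$, since otherwise $Q'(\pi)=0$ would force $\eta\equiv\pi$. Replacing $\eta$ by $2\pi-\eta$ on $[R,t_1]$ gives another minimizer, which has a corner. This is impossible, because minimizers solve the Euler--Lagrange equation. The claim follows.

The change of $\phi(y)$ from the foot to $x_m$, multiplied by $m$, converges to $\int_R^{t_*}Bv\,dt$. By (R2), the part of this integral with $t\leq5R$ has absolute value at most
\[
26aLR\int_R^{t_*}Av\,dt\leq26\pi aLR .
\]
If $t_*>5R$, there are two cases for the remaining part.
\begin{itemize}
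\item If $\eta(5R)\leq\pi-\delta$, then~\eqref{eq:limit} is linear up to time $5R$, and $(\eta,v)=v_0(J,\beta)$ by~\eqref{eq:J}. So $v=0$ for $t\geq5R$, and the remaining part vanishes.
\item Otherwise $\int_{5R}^{t_*}Av\,dt=\eta(t_*)-\eta(5R)\leq\delta$. By~\eqref{eq:delta}, the remaining part has absolute value at most $aLR$.
\end{itemize}
The total is less than $83aLR$ in absolute value.

Two rays to $x_m$ lie in the same chart and end at the same value of $y$. For large $m$, their feet therefore satisfy
\[
|\phi'(p)-\phi'(q)|\leq166\,aLR/m<60aL\dist_{g_m}(p,q)\leq\sigma\dist_{g_m}(p,q),
\]
where we used~\eqref{eq:sep}. So (A2) holds, contrary to the assumption in (iii). This proves the lemma.

\subsection{Proof of Lemma~\ref{lem:cert}}
\emph{(a)} We may assume that steep pairs exist. By (C1) they form a compact set, so (C2) says that
\[
\kappa=\min\{c(x,p)+c(x,q)-2c(x,\Gamma):x\in\Omega,\ (p,q)\text{ steep}\}>0 .
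\]
This number depends continuously on $\xi$ in the uniform norm, which proves the first assertion. If $X$ is dense enough in $\Gamma$, then $c(x,X)<c(x,\Gamma)+\kappa/2$ for all $x$. A point $x\in V_p\cap V_q$ then has $c(x,p)+c(x,q)-2c(x,\Gamma)<\kappa$, so the pair $p,q$ is not steep.

\emph{(b)} It suffices to approximate a smooth positive $\xi$. Let $s$ now be the rescaled signed distance associated with $f$. Identify the collar $\{|s|\leq3\}$ with a slab in $M$, taking $x_1=s/10$ and using $x_2,\dots,x_d$ as coordinates on $\Sigma$. In the metric $\xi^2|dx|^2$, the field $\partial_1$ is orthogonal to the other coordinate fields. Patching with the flat metric of $M$ gives an extension $g$ with the same property. Extend $f$ from the slab to a smooth function of $x_1$ on $M$.

Put $\sigma=1/(2n\max\xi)$, choose $L>\max_M|\nabla f|$, and let $a=\min\{1/10,\sigma/(60L)\}$. Choose an integer $j$ with $L(1+a^2)^{-j/2}<\sigma$. Apply Lemma~\ref{lem:parallel} with $\ell$ large, and then apply Lemma~\ref{lem:twist} $j$ times with this same $a$. For any $\epsilon>0$, we obtain a $\sigma$-admissible triple $(e^{2w}g,S,\phi)$ such that:
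\begin{itemize}
\item $\|w\|_\omega<\epsilon$, and $|\nabla\phi|<\sigma$ on $S$;
\item $S$ is $\epsilon$-dense in $M$;
\item each $\phi(p)$ is the value of $f$ at some point within $\epsilon$ of $p$.
\end{itemize}
Let $\chi$ be a fixed smooth cutoff, equal to $1$ on $\{|s|\leq2\}$ and supported in $\{|s|<3\}$. The factor $\tilde\xi=\xi e^{\chi w}$ tends to $\xi$ in $\mathcal C_\omega$ as $\epsilon\to0$. In particular, $\sigma\max\tilde\xi<1/n$ for small $\epsilon$. Define
\[
\Gamma=\big(D\setminus\{|s|<2\}\big)\cup\big(S\cap\{|s|\leq2\}\big),
\]
and set $\phi=f$ on the first part. For small $\epsilon$ we already have $\phi=f\in\{0,1\}$ on $S\cap\{3/2\leq|s|\leq2\}$, so $\phi$ is well defined and continuous. Also, $\Gamma$ is compact, $1/n$-dense in $D$ and without isolated points, and $|\phi-f|\leq1/n$.

To check (C1), take two sufficiently close points of $\Gamma$ with different values. Both lie on $S$, and one lies in $\{|s|<3/2\}$. Since $S$ is a compact embedded submanifold and $|\nabla\phi|<\sigma$, they satisfy
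\[
|\phi(p)-\phi(q)|\leq\sigma\dist_{e^{2w}g}(p,q)<|p-q|/n .
\]

To check (C2) for $\tilde\xi$, let $p,q$ be nearest points in $\Gamma$ of some $x\in\Omega$, with $\phi(p)\neq\phi(q)$. Both hypersurfaces $\{s=\pm2\}$ belong to $\Gamma$. If $|s(x)|\geq2$, all nearest points would lie outside the open shell on the same side as $x$, where $\phi$ is constant. Hence $|s(x)|<2$, and $p,q$ are within $O(\epsilon)$ of $x$. As their values differ, $|s(x)|<7/4$ for small $\epsilon$. Near such a point, $\Gamma$ and the metric $\tilde\xi^2|dx|^2$ coincide with $S$ and $e^{2w}g$. So $p$ and $q$ are feet of rays to $x$, and (A2) shows that they do not form a steep pair.

\section{Proofs of Theorems}
\subsection{Proof of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:cert} and Baire's theorem, the factors that have an $(f,n)$-certificate for every $f\in\mathcal F$ and every $n$ form a dense $G_\delta$ subset of $\mathcal C^+_\omega$. Fix such a factor.

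Since $\mu_0(D)=1$ and $\mu_0\neq\mu^*$, the two densities differ on a subset of $D$ of positive volume. Their difference thus has a Lebesgue point in the interior of $D$ at which it is nonzero. Take a small copy of $f_0$ at this point and perturb its parameters to rational ones. This gives $f\in\mathcal F$ with
\[
\tau=\int f\,d(\mu_0-\mu^*)\neq0 .
\]
Let $(\Gamma_n,\phi_n)$ be an $(f,n)$-certificate. By Lemma~\ref{lem:cert}(a) there is a finite set $F_n\subset\Gamma_n$, $2/n$-dense in $D$, such that no configuration between $F_n$ and $\Gamma_n$ has a steep pair of neighbors.

Let $n=n(N)\to\infty$ so slowly that $\#F_n=o(N)$. For large $N$, choose $N-\#F_n$ points of $D$ in such a way that their empirical measures converge to $\mu_0$. Since $\Gamma_n$ is $1/n$-dense and has no isolated points, we can move them by at most $2/n$ to distinct points of $\Gamma_n\setminus F_n$. Let $X_N$ consist of these points and $F_n$. The first assertion follows. So does the second, because $C$ is weakly continuous on a compact space.

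We next show that $\phi_n\circ T_{X_N}\to f$ uniformly on $\Omega$. For $x\in D$ we have $|T_{X_N}(x)-x|=O(1/n)$. For $x\notin D$, a shortest path from $x$ to $T_{X_N}(x)$ meets $\partial D$ at a point of the same Voronoi cell. So $T_{X_N}(x)$ is within $O(1/n)$ of $\partial D$. Since $f$ vanishes outside $D$ and near $\partial D$, and $|\phi_n-f|\leq1/n$, the convergence follows.

Finally, $c(p,q)\geq(\min\xi)|p-q|$, so both functions $\pm n(\min\xi)\phi_n$ are feasible in~\eqref{eq:restricted}. Hence
\[
C_G(X_N,\mu^*)\geq n(N)\,(\min\xi)\,\big(|\tau|-o(1)\big)\longrightarrow\infty .
\]

\subsection{Proof of Theorem~\ref{thm:bounded}}
\emph{(i) Reduction to nearby agents.}
Suppose that $c_G\leq Kc$, and let $\phi$ be feasible in~\eqref{eq:restricted}. For $p\in X$ and $x\in\Omega$,
\[
\phi(p)-\phi(T_X(x))\leq K\,c(p,T_X(x))\leq2K\,c(p,x).
\]
Integrating against an optimal coupling gives the bound on $C_G$.

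To bound the stretch, it suffices to find $r_0>0$ and $K$, independent of $X$, such that
\begin{equation}\label{eq:local}
c_G(p,q)\leq K|p-q|\qquad\text{whenever }|p-q|\leq r_0 .
\end{equation}
Indeed, partition $D$ into finitely many sets of diameter at most $r_0$. Identifying the agents within each set gives a connected quotient of $G$ with boundedly many vertices. Lifting a simple path from the quotient and using~\eqref{eq:local} bounds the diameter of $G$. This handles the pairs with $|p-q|>r_0$.

\medskip\noindent\emph{(ii) The case $\xi\in C^{1,1}$.}
We may assume that $\xi$ is smooth, provided that the constants depend on it only through $\min\xi$ and $\|\xi\|_{C^2}$. To see this, approximate $\xi$ uniformly by smooth factors with bounded $C^2$ norms. For fixed $X,p,q$, one sequence of agents is a shortest path for infinitely many of these factors. By compactness of $\Omega$, its consecutive agents are also neighbors for $\xi$.

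For $z\in X$ put $f_z=c(\cdot,z)^2/2$. There is a uniform $r_1>0$ such that, for $p\in D$ and $x,z,z'\in B_{r_1}(p)$, these functions are smooth and their Euclidean derivatives satisfy
\begin{equation}\label{eq:comparison}
|\nabla f_z(x)|\leq K|x-z|,\qquad\Delta f_z(x)\leq K,\qquad c(z,z')\leq K|\nabla f_z(x)-\nabla f_{z'}(x)| .
\end{equation}
Indeed, the linearized geodesic equation involves only two derivatives of $\xi$. So both partial derivatives of $(x,v)\mapsto\exp_xv$ are close to the identity for $v$ in a ball of uniform size. The estimates then follow from $\nabla f_z(x)=-\xi(x)^2\exp_x^{-1}z$.

Let $p,q\in X$ with $r=|p-q|\leq r_0$. Take $r_0$ so small that all agents nearest to points of $B_{3r}(p)$ lie in $B_{r_1}(p)$, and $3r_0<r_1$. The sums below run over $X\cap B_{r_1}(p)$. Put $\phi=c_G(p,\cdot)$, and for $\lambda>0$ define on $B_{3r}(p)$
\[
H_\lambda=-\frac1\lambda\log\sum_ze^{-\lambda f_z},\qquad
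\alpha_z=e^{\lambda(H_\lambda-f_z)},\qquad
\Phi_\lambda=\sum_z\alpha_z\phi(z).
\]
The weights $\alpha_z$ sum to one. Differentiation gives $\nabla H_\lambda=\sum_z\alpha_z\nabla f_z$ and
\begin{align*}
\nabla\Phi_\lambda&=-\frac\lambda2\sum_{z,z'}\alpha_z\alpha_{z'}\,(\phi(z)-\phi(z'))\,(\nabla f_z-\nabla f_{z'}),\\
\Delta H_\lambda&=\sum_z\alpha_z\Delta f_z-\frac\lambda2\sum_{z,z'}\alpha_z\alpha_{z'}\,|\nabla f_z-\nabla f_{z'}|^2 .
\end{align*}
If $z\neq z'$ are not neighbors, then $f_z+f_{z'}-2\min_{z''}f_{z''}$ has a positive minimum on $B_{3r}(p)$. Hence $\lambda\alpha_z\alpha_{z'}\to0$ uniformly as $\lambda\to\infty$. If they are neighbors, then $|\phi(z)-\phi(z')|\leq c(z,z')$. By~\eqref{eq:comparison} we obtain
\[
|\nabla\Phi_\lambda|\leq K(K-\Delta H_\lambda)+o(1).
\]

Let $B$ be a ball of radius $\rho\leq2r$ centered at $p$ or at $q$. Since its center is an agent, the agents at distance more than $K\rho$ from the center have weights that tend to zero uniformly on $B$. Thus $|\nabla H_\lambda|\leq K\rho+o(1)$ on $B$, and the divergence theorem yields
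\[
\int_B|\nabla\Phi_\lambda|\leq K\rho^d+o(1).
\]
The functions $\Phi_\lambda$ converge boundedly to the function $\Phi$ that averages $\phi$ over the nearest agents. By the Poincar\'e inequality, the mean of $|\Phi-\Phi_B|$ on $B$ is at most $K\rho$, where $\Phi_B$ is the mean of $\Phi$ on $B$.

Now $\Phi=\phi(p)$ near $p$ and $\Phi=\phi(q)$ near $q$. Summing over dyadic radii gives
\[
|\phi(p)-\Phi_{B_{2r}(p)}|+|\phi(q)-\Phi_{B_r(q)}|\leq Kr .
\]
Since $B_r(q)\subset B_{2r}(p)$, the two means also differ by at most $Kr$. This proves~\eqref{eq:local}.

\medskip\noindent\emph{(iii) The case $d=2$.}
Shortest paths of a $C^1$ metric in the interior of $\Omega$ are $C^2$ solutions of the geodesic equation~\cite[Section~2.1]{SS}. Their Euclidean curvature is therefore at most $\max|\nabla\log\xi|$. In this part, a \emph{route} is a shortest path from a point of $V_z$ to the agent $z$; it stays in $V_z$. If a route starting at $x$ meets a route ending at $z$, then $x\in V_z$, because we can switch routes at the common point without changing the length.

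We claim that there is an absolute constant $\epsilon\in(0,1)$ such that, for small $r_0$:
\begin{quote}
$(*)$ If $x_0$ has Euclidean distance $\rho\in(0,r_0]$ from $X$, then any two agents whose cells meet $B_{\epsilon\rho}(x_0)$ are at graph distance at most $K\rho$.
\end{quote}
Rescale so that $x_0=0$, $\rho=1$ and $\xi(0)=1$. As $r_0\to0$, the factor tends to $1$ in $C^1$ on bounded sets. We choose $r_0$ after $\epsilon$. Let $P$ be the set of agents whose cells meet $B_\epsilon(0)$. It lies in $\{1\leq|z|\leq1+3\epsilon\}$ and spans a connected subgraph, whose edges have bounded length. By the quotient argument of (i), it suffices to bound $c_G(p,q)$ for $p,q\in P$ with $|p-q|\leq\epsilon$.

Rotate so that $p$ is on the positive vertical axis. Routes from $B_\epsilon(0)$ to $p$ and to $q$ cross the line $x_2=1/2$ within $O(\epsilon)$ of $(0,1/2)$. Let $I$ be the segment between these crossings, and let $P'$ be the set of agents whose cells meet $I$. Then $p,q\in P'$. Each agent of $P'$ is outside the open unit disc and within $1/2+O(\epsilon)$ of $(0,1/2)$. Hence $P'$ lies in a disc $O$ of radius $O(\sqrt\epsilon)$ around $(0,1)$. For small $\epsilon$ and $r_0$, every shortest path from $I$ to $O$ has all its tangents within angle $1/10$ of the upward vertical.

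Distinct $z,z'\in P'$ satisfy
\begin{equation}\label{eq:cone}
|z_2-z_2'|<|z_1-z_1'| .
\end{equation}
Otherwise we may assume that $z'-z$ is within angle $\pi/4$ of the upward vertical. Fix $x\in I$. By the first variation of length, $c(x,\cdot)$ strictly decreases when any point of $(z,z']$ is moved slightly towards $z$. So its minimum on $[z,z']$ is attained only at $z$. Then $V_{z'}$ does not meet $I$, a contradiction.

Extend each route from $I$ by the upward vertical half-line from its agent. The extended routes are continuous graphs over $x_2\geq1/2$. By~\eqref{eq:cone}, the half-line of one agent meets neither the half-line of another nor a route from $I$ to another. So extended routes to different agents can meet only on the routes themselves.

Order $P'$ by first coordinate, and let $z<z'$ be consecutive. The cells of the agents up to $z$, and those of the agents from $z'$ onwards, cut out two nonempty closed sets that cover $I$. These sets share a point $x$. Thus $x$ has routes to agents $z^-\leq z$ and $z^+\geq z'$. The two extended routes start together, while an extended route from $I$ to $z$ eventually lies between them. By the intermediate value theorem it meets one of them, so $x\in V_z$. In the same way $x\in V_{z'}$. Consecutive agents of $P'$ are therefore neighbors. By~\eqref{eq:cone}, the path through them has Euclidean length at most $\sqrt2$ times the diameter of $O$. This proves $(*)$.

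Finally, return to the original scale, and let $p,q\in X$ with $0<|p-q|\leq r_0$. By subdividing, we may assume that the open segment $(p,q)$ contains no agent. Start at a point $x_0\in V_p$ of this open segment. Given $x_i$, at Euclidean distance $\rho_i$ from $X$, obtain $x_{i+1}$ by moving a distance $\epsilon\rho_i$ towards $q$. Since $\rho_i\leq|x_i-q|$, we never pass $q$. Since $V_q$ contains a neighborhood of $q$, we reach $V_q$ after finitely many steps. Applying $(*)$ at each step gives
\[
c_G(p,q)\leq K\sum_i\rho_i\leq K|p-q|/\epsilon ,
\]
which is~\eqref{eq:local}.

\end{document}
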